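\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\algo}{\texttt{RankOracle}}
\DeclareMathOperator{\tr}{tr}

\title{Choosing Few to Rank Many: A Polynomial-Time Approximation Scheme for Optimal Plackett-Luce Ranking Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which items to show a human when a linear reward over $N$ items is learned from Plackett-Luce rankings of at most $K$ items, of which the top $m$ positions are observed. The best choice is an optimal design for the Fisher information of a ranking. This design has exponentially many variables, and the information is itself a sum over orderings that depends strongly on the rewards. We give a polynomial-time approximation scheme. For any given parameter vector, any $K$ and $m$, and any concave homogeneous criterion with computable supergradients, it finds a design of efficiency $1-\eps$ in $N^{O(\eps^{-2}\log(1/\eps))}$ real arithmetic operations. No bound on the rewards is needed. The proof shows that the pairwise weights of the information, collected up to a fixed time, extend to a positive semi-definite matrix that satisfies an approximate total positivity inequality. We then apply the scheme to an unknown parameter. For the truncated squared error of the reward differences, a two-stage learner is within a factor $1+O(\eps)$ of the local minimax risk of all adaptive learners. This holds on every instance, once the budget makes that risk inverse polynomial in $N/\eps$.
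\end{abstract}

\section{Introduction}
\label{sec:intro}

Reward models for search and for language models are trained on human rankings. A human can rank only a few of the $N$ available items at a time, so the learner has to decide which $K$ to show. Thekumparampil et al.~\cite{source} treat this decision as a D-optimal design over all $K$-subsets, and solve it by a randomized Frank-Wolfe method.

Their work leaves two obstacles. First, their guarantee needs order $\binom NK$ operations in total, because cheaper iterations are paid for by more iterations. Second, their objective replaces the Fisher information of a ranking by a matrix that ignores the rewards, and this can lose an exponential factor. For example, take $K=2$, scalar features $0,1,B$ with $B$ large, and parameter $1$. Their design always compares the two extreme items, which gives information at most $B^2e^{-B}$. Comparing the first two items gives more than $0.19$.

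The true information is much harder to optimize. It is an expectation over $K!$ orderings. As the ranking proceeds, the competition moves from high to low rewards, so one query collects information on many reward scales, and the scales interact. We ask whether a nearly optimal design can nevertheless be found in time polynomial in $N$ and $K$. We show that it can, for every fixed accuracy.

Our contributions are as follows.

\textbf{(1)} We approximate the linear maximization oracle for the exact Fisher information within $1-\eps$, in $N^{O(\eps^{-2}\log(1/\eps))}$ real arithmetic operations (Theorem~\ref{thm:oracle}). This covers full rankings and top-$m$ rankings of every depth. The exponent does not depend on $K$, $m$, the dimension, or the rewards.

\textbf{(2)} Within the same bound, we compute a design of efficiency $1-\eps$ at any given parameter, for D-, A-, E-, G-, and every other concave homogeneous criterion with computable supergradients (Theorem~\ref{thm:design}).

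\textbf{(3)} For an unknown and unbounded parameter, a two-stage learner built on this design attains the local minimax constant of the truncated squared prediction error, up to $1+O(\eps)$ (Theorem~\ref{thm:learn}). The comparison is with all adaptive learners, whatever their running time. The budget must exceed that constant by a factor polynomial in $N/\eps$.

\textbf{(4)} Our main tool is a structure result for the information in a ranking (Lemma~\ref{lem:kernel}). It lets us cut a query into blocks, each with boundedly many items that must be guessed. Local search finds the other items.

\textbf{Related work:} When all rewards are equal, the oracle is a max-sum diversification problem, for which Cevallos et al.~\cite{cez} give an approximation scheme. For full rankings with arbitrary rewards, Goswami \cite{goswami} compares the information with a pairwise surrogate within a factor $K-1$. Lee et al.~\cite{lyo} choose subsets greedily and prove worst-case rates that improve with the subset size. For winner-only feedback, Lee and Oh \cite{leeoh} solve the oracle by integer programming, or by a relaxation with an instance-dependent loss. We know of no earlier polynomial-time method with even a constant-factor guarantee for full rankings and unrestricted rewards. Appendix~\ref{app:related} gives more background and credits the techniques that we borrow.

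Section~\ref{sec:setting} defines the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:info} studies the information in a ranking. Section~\ref{sec:oracle} presents and analyzes the oracle, and Section~\ref{sec:conclusions} concludes.

\section{Setting}
\label{sec:setting}

We write $[n]=\{1,\dots,n\}$, $\|v\|_V^2=v\T Vv$, and $\langle P,V\rangle=\tr(PV)$. PSD means positive semi-definite. The sets $S+i$ and $S-i$ are $S$ with $i$ added and removed.

Item $i\in[N]$ has a feature vector $x_i\in\R^d$, a reward $x_i\T\theta$, and a \emph{weight} $\lambda_i=\exp(x_i\T\theta)$. Let $\lambda(A)=\sum_{i\in A}\lambda_i$ and $z_{ij}=x_i-x_j$. We assume that the $z_{ij}$ span $\R^d$, as identifiability requires. Thus $d<N$. We put no bound on the features or on $\theta$.

Fix $2\le K\le N$ and a \emph{depth} $1\le m\le K$. A query is a member $S$ of $\cS=\{S\subseteq[N]:|S|\le K\}$. In the \emph{Plackett-Luce (PL)} model, the human picks items one at a time. At stage $r$, the next item is drawn from the distribution $p^r$ that is proportional to $\lambda$ on the items of $S$ not yet picked. We observe the first $\min\{m,|S|\}$ picks. The Fisher information is
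\begin{equation}
I_S(\theta)=\E\sum_{r=1}^{\min\{m,|S|\}}\mathrm{Cov}_{i\sim p^r}(x_i)
=\sum_{\{i,j\}\subseteq S}w_{ij}(S)\,z_{ij}z_{ij}\T,
\qquad w_{ij}(S)=\E\sum_{r=1}^{\min\{m,|S|\}} p^r_ip^r_j .
\label{eq:fisher}
\end{equation}
The case $m=K$ is the full ranking feedback of \cite{source}. There, adding items never reduces the information, so all our queries can be padded to size exactly $K$.

A \emph{design} is a distribution $\pi$ on $\cS$, and $I_\pi=\sum_S\pi(S)I_S$. A \emph{criterion} is a nonnegative concave function $\Phi$ on PSD matrices that is positively homogeneous of degree one and positive on positive definite matrices \cite{pukelsheim}. Examples are $\det(V)^{1/d}$, $1/\tr(V^{-1})$, the least eigenvalue, and $1/\max_{i,j}\|z_{ij}\|^2_{V^{-1}}$. We assume that a supergradient of $\Phi$ at a positive definite matrix can be computed in polynomial time.

Time is the number of real arithmetic operations. We allow $\exp$, $\log$, rounding to an integer, and eigendecompositions at polynomial cost.

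\section{Optimal Design for Ranking Feedback}
\label{sec:results}

\subsection{Optimal Design}

First-order methods for optimal design need a \emph{linear maximization oracle}, which maximizes $\langle P,I_S\rangle$ over $S$ for a given PSD matrix $P$. This is the bottleneck in \cite{source}. Our main result approximates it.

\begin{theorem}
\label{thm:oracle}
Given the features, $K$, $m$, any $\theta\in\R^d$, a PSD matrix $P$, and $\eps\in(0,1/2)$, the deterministic algorithm \algo{} returns $S\in\cS$ with
\[
\langle P,I_S(\theta)\rangle\ge(1-\eps)\max_{S'\in\cS}\langle P,I_{S'}(\theta)\rangle
\]
in time $N^{O(\eps^{-2}\log(1/\eps))}$. The constant in the exponent is absolute.
\end{theorem}

We prove this in Section~\ref{sec:oracle}. Some approximation is necessary. Take $\theta=0$, $m=K$, the standard basis vectors as features, and $P=N\,\Id-A$, where $A$ is the adjacency matrix of a graph. Then $\|z_{ij}\|_P^2=2N+2A_{ij}$, so accuracy $\eps=N^{-3}$ decides whether the graph has a $K$-clique.

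\begin{theorem}
\label{thm:design}
For every criterion $\Phi$, every given $\theta\in\R^d$, and $\eps\in(0,1/2)$, a design $\pi$ with
\[
\Phi(I_\pi(\theta))\ge(1-\eps)\sup_{\pi'}\Phi(I_{\pi'}(\theta))
\]
can be computed deterministically in time $N^{O(\eps^{-2}\log(1/\eps))}$. Its support has size polynomial in $N/\eps$.
\end{theorem}

\subsection{Generalization Analysis}

Now the parameter $\theta_*$ is unknown. A \emph{learner} makes $T$ queries, possibly adaptively and at random, and outputs $\hat\theta$. As in \cite{source}, we measure the squared error of all reward differences,
\[
\sum_{i<j}\big(z_{ij}\T(\hat\theta-\theta)\big)^2=\|\hat\theta-\theta\|_Z^2,
\qquad Z=\sum_{i<j}z_{ij}z_{ij}\T .
\]
This error bounds the sum of the squared reward gaps of all misordered pairs. Since $\theta$ is unbounded, we truncate it at one. Define
\[
\mathcal R_T(\theta)=\E_\theta\min\{1,\|\hat\theta-\theta\|_Z^2\},
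\qquad
C(\theta)=\min_\pi\tr\big(Z\,I_\pi(\theta)^{-1}\big).
\]
Our learner first spends a small fraction of its budget on uniformly random pairs and computes the maximum likelihood estimate (MLE). It applies Theorem~\ref{thm:design} at this estimate, with $\Phi(V)=1/\tr(ZV^{-1})$. It then draws the remaining queries from that design and returns their MLE. It solves two convex problems and one design problem, and needs no prior knowledge of $\theta_*$.

\begin{theorem}
\label{thm:learn}
There is an absolute constant $c_0$ such that the following holds for all $\eps\in(0,1/2)$, all $\theta_*\in\R^d$, and all $T\ge c_0(N/\eps)^5C(\theta_*)$.
\begin{enumerate}
\item[(a)] The two-stage learner has $\mathcal R_T(\theta_*)\le(1+\eps)\,C(\theta_*)/T$.
\item[(b)] Every learner has $\mathcal R_T(\theta)\ge(1-\eps)\,C(\theta_*)/T$ for some $\theta$ with $\|\theta-\theta_*\|_Z\le\eps$.
\end{enumerate}
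\end{theorem}

So at these budgets, full adaptivity and unlimited computation improve the local minimax risk by at most a factor $1+O(\eps)$. The rewards enter the risk and the budget condition only through $C(\theta_*)$, which no learner can avoid. Theorems~\ref{thm:design} and~\ref{thm:learn} follow from Theorem~\ref{thm:oracle} and Lemma~\ref{lem:stable} by standard methods. Their proofs are in Appendix~\ref{app:proofs}.

\section{Fisher Information of a Ranking}
\label{sec:info}

Equation~\eqref{eq:fisher} makes sense for arbitrary positive weights, and we work in this generality. Give each $i\in S$ a clock that rings at time $\xi_i=E_i/\lambda_i$, where the $E_i$ are independent standard exponentials. The order of the rings is a PL ranking. Let $A_t=\{i\in S:\xi_i>t\}$. Let $\xi_{(m)}$ be the time of the $m$th ring, or $\infty$ if $|S|<m$. Define $G(\emptyset)=0$ and
\begin{equation}
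G(A)=\frac1{\lambda(A)}\sum_{\{i,j\}\subseteq A}\lambda_i\lambda_jz_{ij}z_{ij}\T,
\qquad\text{so that}\qquad
v\T G(A)v=\min_{c\in\R}\sum_{i\in A}\lambda_i(v\T x_i-c)^2 .
\label{eq:variance}
\end{equation}
A stage with remaining set $A$ has covariance $G(A)/\lambda(A)$ and mean duration $1/\lambda(A)$. This gives the first formula below. The second defines the information up to a \emph{deadline} $\tau\in(0,\infty]$:
\[
I_S=\E\int_0^{\xi_{(m)}}G(A_t)\,dt,\qquad
I^\tau_S=\E\int_0^{\tau}G(A_t)\,dt=\sum_{\{i,j\}\subseteq S}w^\tau_{ij}(S)\,z_{ij}z_{ij}\T .
\]

\begin{lemma}
\label{lem:stable}
If $\lambda_i\le\lambda_i'\le e^\eta\lambda_i$ for all $i$, then the corresponding information matrices satisfy $e^{-\eta}I_S\preceq I'_S\preceq e^\eta I_S$. In particular, this holds for $I_S(\theta)$ and $I_S(\theta')$ when $\|\theta-\theta'\|_Z\le\eta$.
\end{lemma}

\begin{proof}
Use the same $E_i$ for both weight vectors and put $c=e^\eta$. Then $A_{ct}\subseteq A'_t\subseteq A_t$ and $\xi_{(m)}/c\le\xi'_{(m)}\le\xi_{(m)}$. By \eqref{eq:variance}, $G(A_{ct})\preceq G'(A'_t)\preceq c\,G(A_t)$. Now integrate. The last claim holds because a common factor in the weights has no effect.
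\end{proof}

Given $A_t$, the number $1/\lambda(A_t)$ is the integral over $s>0$ of the probability that no clock rings in $(t,t+s]$. Hence
\begin{equation}
w_{ij}(S)=\lambda_i\lambda_j\int_0^\infty\!\!\int_0^\infty e^{-(\lambda_i+\lambda_j)(t+s)}\,q_{S-i-j}(t,s)\,ds\,dt ,
\label{eq:topm}
\end{equation}
where $q_R(t,s)$ is the probability that fewer than $m$ clocks of $R$ ring by time $t$ and none rings in $(t,t+s]$. With a deadline, the integrand factorizes. Put
\[
\psi_l(t,s)=1-e^{-\lambda_lt}(1-e^{-\lambda_ls}),\qquad\Psi_R=\prod_{l\in R}\psi_l .
\]
Then $w^\tau_{ij}(S)=\lambda_i\lambda_j\,\omega_{S-i-j}(\lambda_i+\lambda_j)$, where
\begin{equation}
\omega_R(a)=\int_0^\tau\!\!\int_0^\infty e^{-a(t+s)}\Psi_R(t,s)\,ds\,dt
=\int_0^\tau e^{-at}\,\E\Big[\frac1{a+\lambda(A_t\cap R)}\Big]dt .
\label{eq:omega}
\end{equation}
Let $\beta_{ij}=\lambda_i\lambda_j/(\lambda_i+\lambda_j)^2$. Three facts follow directly from \eqref{eq:variance}--\eqref{eq:omega}.
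\begin{enumerate}
\item[(F1)] Both $w_{ij}(S)$ and $w^\tau_{ij}(S)$ lie in $[0,\beta_{ij}]$, and $w_{ij}(\{i,j\})=\beta_{ij}$.
\item[(F2)] Neither of them decreases when an item other than $i$ and $j$ is deleted from $S$.
\item[(F3)] $I^\tau_{S\cup S'}\succeq I^\tau_S+I^\tau_{S'}$ for disjoint $S$ and $S'$.
\end{enumerate}

The next lemma is the key to the algorithm. Call item $k$ \emph{fast} if $\lambda_k\tau\ge1$, and \emph{slow} otherwise.

\begin{lemma}
\label{lem:kernel}
Fix $S$ and $\tau$. Let $W_{ij}=w^\tau_{ij}(S)$ for $i\ne j$, and $W_{kk}=2\lambda_k^2\,\omega_{S-k}(2\lambda_k)$.
\begin{enumerate}
\item[(a)] The matrix $W$ is PSD.
\item[(b)] If $i,k,j$ are distinct, $\lambda_i\le\lambda_k\le\lambda_j$, and $k$ is fast, then $W_{ij}W_{kk}\le50\,W_{ik}W_{kj}$.
\item[(c)] Let $j\ne k$. If $\lambda_j=\lambda_k$, then $W_{kk}\le2W_{kj}$. If $\lambda_j\ge\lambda_k$ and $j$ is slow, then $W_{kk}\le6W_{kj}$.
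\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the Gram matrix of the functions $\lambda_ie^{-\lambda_i(t+s)}/\psi_i$ under the measure $\Psi_S\,ds\,dt$ on $\{t<\tau\}$. Its off-diagonal entries are the $W_{ij}$. Since $\psi_k\ge e^{-\lambda_ks}$, its $k$th diagonal entry is at most
\[
\lambda_k^2\int_0^\tau e^{-2\lambda_kt}\,\E\Big[\frac1{\lambda_k+\lambda(A_t-k)}\Big]dt\le W_{kk}.
\]

(b) We first show that one more item costs at most a constant factor:
\begin{equation}
\omega_R(a)\le5\,\omega_{R+l}(a)\qquad\text{whenever }a\tau\ge1 .
\label{eq:oneitem}
\end{equation}
Let $t$ and $s$ be independent exponentials of rate $a$, with $t$ conditioned on $t\le\tau$. Both $\Psi_R$ and $\psi_l$ increase in $t$ and decrease in $s$. By Harris's inequality for product measures \cite{harris}, $\E[\Psi_R\psi_l]\ge\E\Psi_R\,\E\psi_l$. That is, $\omega_{R+l}(a)\ge\omega_R(a)\,\E\psi_l$. Concavity of $x\mapsto1-e^{-\lambda_lx}$ gives $\psi_l\ge t/(t+s)$. By Jensen's inequality in $s$, and because $\tau\ge1/a$,
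\[
\E\psi_l\ge\E\frac{at}{at+1}\ge\frac12\,\E[at\mid at\le1]=\frac{e-2}{2(e-1)}>\frac15 .
\]
This proves \eqref{eq:oneitem}.

Now let $R=S-i-j-k$. The function $\omega_R$ is a Laplace transform, so it is log-convex. The numbers $\lambda_i+\lambda_j$ and $2\lambda_k$ lie between $\lambda_i+\lambda_k$ and $\lambda_k+\lambda_j$, and the two pairs have the same sum. Therefore
\begin{align*}
W_{ij}W_{kk}
&\le2\lambda_i\lambda_j\lambda_k^2\,\omega_R(\lambda_i+\lambda_j)\,\omega_R(2\lambda_k)\\
&\le2\lambda_i\lambda_j\lambda_k^2\,\omega_R(\lambda_i+\lambda_k)\,\omega_R(\lambda_k+\lambda_j)
\le50\,W_{ik}W_{kj}.
\end{align*}
The last step uses \eqref{eq:oneitem} twice, which is allowed because $k$ is fast.

(c) With $\rho_t=\lambda(A_t-k-j)$, equation \eqref{eq:omega} gives
\[
W_{kk}\le2\lambda_k\int_0^\tau e^{-2\lambda_kt}\,\E\frac{\lambda_k}{2\lambda_k+\rho_t}\,dt,\qquad
W_{kj}=\lambda_k\int_0^\tau e^{-(\lambda_k+\lambda_j)t}\,\E\frac{\lambda_j}{\lambda_k+\lambda_j+\rho_t}\,dt .
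\]
The first fraction is at most the second. The ratio $e^{(\lambda_j-\lambda_k)t}$ of the exponentials is $1$ in the first case, and at most $e$ in the second.
\end{proof}

\section{\algo: Linear Maximization with Profiles and Local Search}
\label{sec:oracle}

We now prove Theorem~\ref{thm:oracle}. It suffices to obtain the ratio $1-O(\eps)$ when $1/\eps$ is a sufficiently large integer. We may assume $N\ge1/\eps$, since otherwise we can try all subsets.

We first round every weight down to an integer power of $e^\eps$. By Lemma~\ref{lem:stable}, this loses at most a factor $e^{2\eps}$. From now on all quantities refer to the rounded weights. Put $y_i=P^{1/2}x_i$, $D_{ij}=\|y_i-y_j\|^2$, and
\[
F(S)=\sum_{\{i,j\}\subseteq S}w_{ij}(S)D_{ij},\qquad
F^\tau(S)=\sum_{\{i,j\}\subseteq S}w^\tau_{ij}(S)D_{ij},\qquad
U=\max_{i\ne j}\beta_{ij}D_{ij}.
\]
Let $S_*$ maximize $F$ over $\cS$, with value $\OPT$. By (F1), $U\le\OPT$, and all values of $F$ and $F^\tau$ are at most $N^2U$. So we may assume $U>0$. We describe the algorithm with exact values of $F$ and $F^\tau$. Appendix~\ref{app:numerics} shows how to evaluate them in polynomial time, at a total extra loss of $O(\eps U)$.

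Items of equal weight form a \emph{class}. A \emph{profile} says how many items to take from each class. The coefficients $w_{ij}$ and $w^\tau_{ij}$ depend only on the profile and on the classes of $i$ and $j$. \algo{} lists polynomially many profiles (Section~\ref{sec:list}), finds good items for each (Section~\ref{sec:fill}), and assembles a query from the results (Sections~\ref{sec:deep} and~\ref{sec:shallow}).

\subsection{Filling a Profile}
\label{sec:fill}

We view a profile of size $n$ as \emph{slots} $1,\dots,n$, in order of nondecreasing weight. A \emph{filling} puts distinct items of the right classes into the slots. We identify it with the list $u=(u_1,\dots,u_n)$ of their vectors $y_i$. On fillings, each of $F$ and $F^\tau$ has the form
\[
Q(u)=\sum_{i<j}W_{ij}\|u_i-u_j\|^2
\]
with fixed $W_{ij}\ge0$. Let $u^*$ be an optimal filling and $Q_*=Q(u^*)$. Let $\deg_k=\sum_{j\ne k}W_{kj}$. For a set of slots $B$, let $Q_B$ be the sum over the pairs within $B$.

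\begin{lemma}
\label{lem:local}
Suppose that diagonal entries $W_{kk}$ make $W$ PSD. Suppose that we are given a partition of the slots into blocks that splits no class, and at most $h$ \emph{pinned} slots in each block, such that every unpinned slot has $W_{kk}\le\eps\deg_k$. Then in time $N^{h+O(1)}$ we can find a filling of value at least
\[
\sum_BQ_B(u^*)-4\eps Q_*-\eps Un/N .
\]
\end{lemma}

\begin{proof}
Treat each block $B$ separately. Try every way to fill its pinned slots, and fill the others arbitrarily. Then repeatedly replace the item in an unpinned slot by an unused item of its class, as long as this raises $Q_B$ by more than $\eps U/N$. A run makes at most $N^3/\eps$ replacements. Keep the best run for each block. Different blocks use different classes, so the results form a filling. Its value is at least the sum of its block values.

For the analysis, let $u$ be assembled from the runs whose pinned items agree with $u^*$. Permute the unpinned slots of $u^*$ within classes, so that any item used by both fillings has the same slot in both. This changes no $Q_B(u^*)$. Now every slot-by-slot mixture of $u$ and $u^*$ is a filling. Put $\delta=u^*-u$. A uniformly random mixture has expected value $Q(u+\delta/2)+\frac14\sum_k\deg_k\|\delta_k\|^2$. Therefore
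\[
\sum_k\deg_k\|\delta_k\|^2\le4Q_* .
\]
Let $g_k$ be the change in $Q_B$ when only $u_k$ is replaced by $u_k^*$. The stopping rule gives $g_k\le\eps U/N$. Expanding the quadratic form and using that $W$ is PSD,
\[
Q_B(u^*)-Q_B(u)=\sum_{k\in B}g_k-\sum_{i,j\in B,\ i\ne j}W_{ij}\,\delta_i\T\delta_j
\le\frac{\eps U|B|}N+\sum_{k\in B}W_{kk}\|\delta_k\|^2 .
\]
Sum over the blocks. Pinned slots have $\delta_k=0$, and the others have $W_{kk}\le\eps\deg_k$.
\end{proof}

When the rewards are spread out, every slot may have to be pinned. Lemma~\ref{lem:kernel}(b) shows that it is cheap to cut the profile at exactly such slots.

\begin{lemma}
\label{lem:fill}
For the objective $F^\tau$ and any profile of size $n$, we can find a filling of value at least $(1-107\eps)Q_*-\eps Un/N$ in time $N^{O(\eps^{-2})}$.
\end{lemma}

\begin{proof}
Assume $n\ge2$ and take $W$ from Lemma~\ref{lem:kernel}. Give each slow slot the mass $\mu_k=0$. For each fast slot, compute a mass $\mu_k$ (Appendix~\ref{app:numerics}) with
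\[
\tfrac12\min\{1,W_{kk}/\deg_k\}\le\mu_k\le\min\{1,W_{kk}/\deg_k\}.
\]
Pin the fast slots with $\mu_k>\eps/2$. Also pin the $6/\eps$ heaviest slow slots, or all of them if there are fewer. Every unpinned slot has $W_{kk}\le\eps\deg_k$. For slow slots this follows from Lemma~\ref{lem:kernel}(c). The same lemma shows that a class with $r\ge2$ slots has mass at most $r\min\{1,2/(r-1)\}$. So every class has mass at most $3$.

Let $b_k$ be the total mass of the slots that are strictly lighter than $k$. For a shift $\sigma\in[0,1)$, form blocks according to the value of $\lfloor\eps b_k+\sigma\rfloor$. No class is split. A block has mass at most $1/\eps+3$, and hence $O(\eps^{-2})$ pinned slots. At most $n+1$ partitions arise. We apply Lemma~\ref{lem:local} to each and keep the best filling.

For uniform $\sigma$, slots $i<j$ are separated with probability at most $\eps(b_j-b_i)\le\eps(3+\sum_{i<k<j}\mu_k)$. For every $k$, Lemma~\ref{lem:kernel}(b) gives
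\[
\mu_k\sum_{i<k<j}W_{ij}\|u_i^*-u_j^*\|^2
\le\frac{50}{\deg_k}\sum_{i<k<j}W_{ik}W_{kj}\|u_i^*-u_j^*\|^2
\le50\sum_{i\ne k}W_{ik}\|u^*_i-u^*_k\|^2 .
\]
The second step is the variance identity \eqref{eq:variance}, with weights $W_{ik}$ and center $u_k^*$. The right-hand sides sum to $100Q_*$. So the separated pairs contribute at most $103\eps Q_*$ in expectation, and some shift has $\sum_BQ_B(u^*)\ge(1-103\eps)Q_*$.
\end{proof}

\subsection{Listing Few Profiles}
\label{sec:list}

Let $\Delta=\log(16N^2/\eps)$. Split the axis of log-weights into half-open intervals of length $\Delta$. The intervals that contain one of the $N$ items are called \emph{bands}, and we number them consecutively in increasing order. A band contains $O(\eps^{-1}\log N)$ classes. A pair of items is \emph{far} if their band numbers differ by at least $4$.

\begin{lemma}
\label{lem:far}
Every far pair has $\beta_{ij}D_{ij}\le\eps U/N^2$.
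\end{lemma}

\begin{proof}
Let $\lambda_i<\lambda_j$, and take any item $k$ two bands above $i$. Both $\lambda_i/\lambda_k$ and $\lambda_k/\lambda_j$ are at most $e^{-\Delta}$. Hence $\beta_{ij}\le\lambda_i/\lambda_j\le4e^{-\Delta}\min\{\beta_{ik},\beta_{kj}\}$. Since $D_{ij}\le2D_{ik}+2D_{kj}$, we get $\beta_{ij}D_{ij}\le16e^{-\Delta}U$.
\end{proof}

So we will only need profiles on logarithmically many classes at a time. We list them by rounding the counts up.

\begin{lemma}
\label{lem:list}
Consider $M$ classes, where each item of class $\ell$ has a cost $c_\ell>0$, and let $\eta\in(0,1]$. We can list $N^3(5e/\eta)^M$ profiles such that every nonzero profile on these classes is coordinatewise at most a listed one, whose size and cost are at most $1+\eta$ times its own.
\end{lemma}

\begin{proof}
Let the profile $(n_\ell)$ have size $n$ and cost $c$. Guess $n$. Also guess a number $b\in[c/2,c]$ that is an integer multiple of the largest item cost in the profile. There are at most $N^3$ guesses. Put $a_\ell=1/n+c_\ell/b$, so that $\sum_\ell a_\ell n_\ell\le3$. Let
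\[
g_\ell=\lceil\eta/(Ma_\ell)\rceil,\qquad r_\ell=\lceil n_\ell/g_\ell\rceil ,
\]
and let $n'_\ell$ be the smaller of $g_\ell r_\ell$ and the size of class $\ell$. Then $n'_\ell\ge n_\ell$, and $\sum_\ell a_\ell(n'_\ell-n_\ell)\le\sum_\ell a_\ell(g_\ell-1)\le\eta$. This bounds the added size by $\eta n$ and the added cost by $\eta c$. Finally, $\sum_\ell r_\ell\le M+3M/\eta\le4M/\eta$. At most $(5e/\eta)^M$ nonnegative integer vectors satisfy this bound.
\end{proof}

\subsection{Deep Feedback}
\label{sec:deep}

Let $m_0=3\eps^{-2}\log(1/\eps)$ and suppose that $m>m_0$. We replace the depth by a deadline, which makes (F3) and Lemma~\ref{lem:fill} available. Let $\nu=|S\setminus A_\tau|$ be the number of rings by time $\tau$. Define the \emph{cost} of $S$ as
\[
c_\tau(S)=\E\nu=\sum_{i\in S}(1-e^{-\lambda_i\tau}).
\]

\begin{lemma}
\label{lem:deadline}
Let $m>m_0$ and $S\in\cS$.
\begin{enumerate}
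\item[(a)] If $c_\tau(S)\ge(1+\eps)m$ or $\tau=\infty$, then $F^\tau(S)\ge F(S)-\eps\,\OPT$.
\item[(b)] If $c_\tau(S)\le(1-\eps)m$, then $F(S)\ge F^\tau(S)-2\eps\,\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are immediate for $\tau=\infty$. Suppose that the set $A$ remains at a stopping time. By the Markov property, the expected integral of $\langle P,G(A_t)\rangle$ over the next $m$ rings is $F(A)\le\OPT$. Apply this at time $\tau$, and at the times $\xi_{(rm)}$, to get
\[
F(S)\le F^\tau(S)+\PP(\nu<m)\,\OPT,\qquad
F^\tau(S)\le F(S)+\sum_{r\ge1}\PP(\nu\ge rm)\,\OPT .
\]
The count $\nu$ is a sum of independent Bernoulli variables. In case (a), the Chernoff bound gives $\PP(\nu<m)\le e^{-\eps^2m/3}\le\eps$. In case (b), $\nu$ has variance at most $m$, and $rm-\E\nu\ge r\eps m$. Bernstein's inequality gives $\PP(\nu\ge rm)\le e^{-r\eps^2m/3}\le\eps^r$.
\end{proof}

Let $\mathcal T$ be the set of all $\tau\in(0,\infty]$ with $1-e^{-\lambda_i\tau}\in\{1/N,2/N,\dots,1\}$ for some item $i$. Group the bands into \emph{windows} of $1/\eps$ consecutive bands, where the first and last window may be shorter. There are $1/\eps$ shifts of this grouping. For each $\tau\in\mathcal T$ and each shift, \algo{} does the following.
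\begin{enumerate}
\item In each window, list profiles by Lemma~\ref{lem:list}, with costs $c_\tau$ and $\eta=\eps$. Fill each by Lemma~\ref{lem:fill}, and round its cost up to a multiple of $1/N$.
\item Choose at most one filling per window, with total size at most $(1+\eps)K$ and total rounded cost at most $(1+4\eps)m$, so as to maximize the sum of their values. This is a knapsack dynamic program with polynomially many states. Let $S$ be the union of the chosen fillings.
\item Sort $S$ by decreasing cost and split it into consecutive groups of $g=\lfloor1/(8\eps)\rfloor$ items. From each complete group, delete the item $i$ with the least contribution $\sum_jw^\tau_{ij}(S)D_{ij}$. Call the result $S'$.
\end{enumerate}
It returns the set $S'$ with the largest value of $F^\tau(S')$.

\begin{proof}[Proof of Theorem~\ref{thm:oracle} for $m>m_0$]
A window has $M=O(\eps^{-2}\log N)$ classes, so it has $N^{O(\eps^{-2}\log(1/\eps))}$ listed profiles. This gives the running time.

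We first check Step 3. Item costs are at most $1$, and the item deleted from a group costs at least as much as each item of the next group. So the deleted cost is at least $c_\tau(S)/g-1$. At least $|S|/g-1$ items are deleted. Since $K\ge m\ge3/\eps$,
\[
c_\tau(S')\le(1-8\eps)(1+4\eps)m+1\le(1-\eps)m,\qquad
|S'|\le(1-8\eps)(1+\eps)K+1\le K .
\]
Thus $S'\in\cS$, and Lemma~\ref{lem:deadline}(b) applies to it. The contributions sum to $2F^\tau(S)$, so (F2) gives $F^\tau(S')\ge(1-2/g)F^\tau(S)$. It remains to find one deadline and one shift with $F^\tau(S)\ge(1-O(\eps))\OPT$.

Let $\tau$ be the least element of $\mathcal T$ with $c_\tau(S_*)\ge(1+\eps)m$, or $\infty$ if there is none. Between consecutive elements of $\{0\}\cup\mathcal T$, each item cost grows by at most $1/N$. Hence $c_\tau(S_*)\le(1+\eps)m+1$. By Lemma~\ref{lem:deadline}(a), $F^\tau(S_*)\ge(1-\eps)\OPT$.

A pair that is not far is separated by at most a fraction $3\eps$ of the shifts. By (F1), (F2), and Lemma~\ref{lem:far}, the windows $X$ of some shift satisfy
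\[
\sum_XF^\tau(S_*\cap X)\ge(1-3\eps)F^\tau(S_*)-\eps U .
\]
For each nonempty $S_*\cap X$, take the listed profile given by Lemma~\ref{lem:list}. It has a filling that contains $S_*\cap X$. By (F3), its optimal value is at least $F^\tau(S_*\cap X)$. These profiles have total size at most $(1+\eps)K$, and total rounded cost at most
\[
(1+\eps)\big((1+\eps)m+1\big)+1\le(1+4\eps)m .
\]
So their fillings are a feasible choice in Step 2. By Lemma~\ref{lem:fill} and (F3),
\[
F^\tau(S)\ge(1-107\eps)\sum_XF^\tau(S_*\cap X)-\eps U\ge(1-O(\eps))\,\OPT .\qedhere
\]
\end{proof}

\subsection{Shallow Feedback}
\label{sec:shallow}

When $m\le m_0$, we can afford to guess the $m-1$ heaviest items, and no cutting is needed.

\begin{proof}[Proof of Theorem~\ref{thm:oracle} for $m\le m_0$]
We first show how to fill any profile for the objective $F$. The matrix $W=\E\sum_rp^r(p^r)\T$ is PSD, and its off-diagonal entries are the $w_{ij}$. Pin the $m+1/\eps$ heaviest slots, or all slots if there are fewer. If slot $k$ is unpinned, then at every observed stage at least $1/\eps$ other remaining items weigh at least as much. So $p^r_k\le\eps(1-p^r_k)$, and hence $W_{kk}\le\eps\deg_k$. Lemma~\ref{lem:local} with a single block gives value $(1-4\eps)Q_*-\eps U$ in time $N^{O(m_0)}$.

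Next we find a good profile. We try all sets of fewer than $m$ items, so assume $|S_*|\ge m$. Let $H$ consist of the $m-1$ heaviest items of $S_*$, and let $o$ be the next heaviest. Delete from $S_*$ all items at least five bands below $o$. A pair $\{i,j\}$ that contains a deleted item is either far, or has $\lambda_i,\lambda_j\le e^{-\Delta}\lambda_o$. The remaining weight at every observed stage is at least $\lambda_o$. So in the second case
\[
w_{ij}(S_*)\le m\lambda_i\lambda_j/\lambda_o^2\le4me^{-2\Delta}\beta_{ij}\le\eps\beta_{ij}/N^2 .
\]
Write the set that is left as the disjoint union $H\cup R$. Then $R$ lies in five consecutive bands. By (F2) and Lemma~\ref{lem:far}, $F(H\cup R)\ge\OPT-\eps U$.

Guess $H$ and these bands. Apply Lemma~\ref{lem:list} to their items outside $H$, with costs $\lambda_i$ and $\eta=\eps/m$. Some listed profile is that of a set $R'\supseteq R$ with $|R'|\le(1+\eps)|R|$ and $\lambda(R')\le(1+\eps/m)\lambda(R)$.

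Expand $w_{ij}(H\cup R)$ as a sum over sequences of at most $m-1$ earlier picks. Each term has at most $m+1$ denominators. Each denominator is a remaining weight, and is at least $\lambda(R)$. Adding $R'\setminus R$ multiplies it by at most $1+\eps/m$, and otherwise only adds nonnegative terms. Hence $F(H\cup R')\ge e^{-2\eps}F(H\cup R)$.

Over all guesses, there are $N^{O(m_0)}$ candidate profiles for $H\cup R'$. \algo{} fills those of size at most $(1+\eps)K$ and takes the best set $S$, which has value $(1-O(\eps))\OPT$. While $|S|>K$, it deletes the item with the least contribution $\sum_jw_{ij}(S)D_{ij}$. By (F2), each of these at most $\eps K$ deletions loses at most a fraction $2/K$ of the value.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Optimal design for the exact Fisher information of PL rankings has a polynomial-time approximation scheme, for all query sizes, depths, and rewards. For the truncated squared prediction error and large enough budgets, it gives a learner whose leading constant is nearly optimal on every instance.

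The results have three limitations. First, the exponent of \algo{} is too large for practical use, and we report no experiments. A fast constant-factor method would be valuable. Second, the budget condition in Theorem~\ref{thm:learn} is polynomial in $N$, and we have not tried to optimize it. Third, Theorem~\ref{thm:learn} does not claim optimality for the fraction of misordered pairs. It is also open whether other random utility models, such as the Thurstone model, admit a similar scheme.

\appendix

\section{Related Work}
\label{app:related}

The reward-independent design matrix in \cite{source} comes from the Hessian bound of Zhu et al.~\cite{zhu}, and Mukherjee et al.~\cite{mukherjee} used it for fixed lists. Designs for the exact information of a ranking have been studied numerically in conjoint analysis \cite{vgv}. Zhao and Jun \cite{zhaojun} give instance-dependent design guarantees for active preference learning. The pairwise form \eqref{eq:fisher} appears in \cite{hajek,goswami}, and the bound $w_{ij}\le\beta_{ij}$ for full rankings is in \cite{goswami}.

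We borrow several ideas. Exponential clocks, and the removal of denominators by an auxiliary exponential variable, are standard for the PL model \cite{caron}. The integral of $G$ is the information in Cox's partial likelihood \cite{cox}. Total positivity of kernels built from Laplace transforms is classical \cite{karlin}. Lemma~\ref{lem:local} extends the local search of \cite{cez} from equal coefficients to a PSD matrix of coefficients. The random cuts use the shifting technique of \cite{baker,hm}. Online gradient methods were combined with approximate oracles in \cite{kkl}, and two-stage maximum likelihood designs are analyzed in \cite{ckns}. The steps specific to this paper are Lemma~\ref{lem:kernel}, the cutting argument of Lemma~\ref{lem:fill}, and the reduction to polynomially many profiles.

\section{Design and Generalization Analyses}
\label{app:proofs}

We prove both theorems with $O(\eps)$ in place of $\eps$, for $\eps\le1/10$. Rescaling $\eps$ gives the stated forms. Let $\pi_0$ be the uniform design on pairs. By (F1), for every $\theta$ and $S$,
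\begin{equation}
I_S(\theta)\preceq\sum_{i<j}\beta_{ij}z_{ij}z_{ij}\T\preceq N^2I_{\pi_0}(\theta).
\label{eq:width}
\end{equation}

\subsection{From the Oracle to a Design}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Change coordinates so that $I_{\pi_0}=\Id$, and scale $\Phi$ so that $\Phi(\Id)=1$. Define
\[
\mathcal V=\{V:\eps\,\Id\preceq V\preceq N^2\Id\},\qquad
\mathcal P=\{P:0\preceq P\preceq(N^2/\eps)\Id\},\qquad
J_S=(1-\eps)I_S+\eps\,\Id .
\]
By \eqref{eq:width}, $J_S\in\mathcal V$. A criterion is superadditive and nonnegative, hence monotone. By homogeneity, a supergradient $P$ at $V\in\mathcal V$ satisfies $\Phi(V)=\langle P,V\rangle$, and $\Phi(V')\le\langle P,V'\rangle$ for all PSD $V'$. Thus $P\succeq0$ and $\eps\tr P\le\Phi(V)\le N^2$. So $P\in\mathcal P$.

We maintain $V_t\in\mathcal V$ and $P_t\in\mathcal P$. In round $t$, let $S_t$ be the output of \algo{} on $P_t$, and put
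\[
\ell_t(V,P)=\Phi(V)+\langle P,J_{S_t}-V\rangle .
\]
Update $V_t$ by projected gradient ascent on $\ell_t(\cdot,P_t)$, and $P_t$ by projected gradient descent on $\ell_t(V_t,\cdot)$. The projections clip eigenvalues. After $n$ rounds, each update has average regret of order $\text{diameter}\times\text{gradient bound}/\sqrt n$ \cite{zinkevich}. Both factors are polynomial in $N/\eps$. So both average regrets are at most $\eps$ after polynomially many rounds. This stays true when the update uses $J_{S_t}$ computed to inverse polynomial accuracy, which is possible by Appendix~\ref{app:numerics} and \eqref{eq:width}.

Let $\pi'$ be any design with $\Phi(I_{\pi'})\ge1$, and let $V'=(1-\eps)^2I_{\pi'}+\eps\,\Id\in\mathcal V$. Theorem~\ref{thm:oracle} gives $\langle P_t,J_{S_t}-V'\rangle\ge0$. Let $\bar J$ be the average of the $J_{S_t}$, and let $\bar P$ be a supergradient at $\bar J$. The two regret bounds give
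\[
\Phi(V')-\eps\le\frac1n\sum_t\ell_t(V_t,P_t)\le\frac1n\sum_t\ell_t(V_t,\bar P)+\eps\le\langle\bar P,\bar J\rangle+\eps=\Phi(\bar J)+\eps .
\]
Hence $\Phi(\bar J)\ge(1-4\eps)\Phi(I_{\pi'})$. The matrix $\bar J$ is the information of the design that follows $\pi_0$ with probability $\eps$, and otherwise picks a uniformly random $S_t$.
\end{proof}

\subsection{Error of the Maximum Likelihood Estimate}

If the MLE does not exist or is not unique, we define it as $0$.

\begin{lemma}
\label{lem:mle}
Let $I_\pi(\theta_*)\succ0$, $\gamma=\tr(ZI_\pi(\theta_*)^{-1})$, and $0<\eta\le1/10$. Let $\hat\theta$ be the MLE from $n$ independent queries drawn from $\pi$. There is an event $\mathcal E$ of probability at least $1-4N\exp(-n\eta^2/(16N\gamma))$ on which $\|\hat\theta-\theta_*\|_Z\le\eta$. Moreover,
\[
\E\big[\|\hat\theta-\theta_*\|_Z^2\,\mathbf 1_{\mathcal E}\big]\le(1+3\eta\sqrt d)^2\,\gamma/n .
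\]
\end{lemma}

\begin{proof}
Choose coordinates with $I_\pi(\theta_*)=\Id$. Then $\tr Z=\gamma$, so $Z\preceq\gamma\,\Id$ and $\|z_{ij}\|\le\sqrt\gamma$. At $\theta_*$, the score of one observation has mean $0$, covariance $\Id$, and norm at most $N\sqrt\gamma$. The Hessian of its negative log-likelihood is a sum of at most $N$ stage covariances. It has mean $\Id$ and lies between $0$ and $N\gamma\,\Id$.

Let $\bar s$ and $\bar H$ be the average score and Hessian. Let $\mathcal E$ be the event that $\|\bar H-\Id\|\le\eta$ and $\|\bar s\|\le\eta/(2\sqrt\gamma)$. By the matrix Chernoff and Bernstein inequalities \cite[Theorems 1.1 and 1.6]{tropp}, these two conditions fail with probabilities at most
\[
2d\exp\Big(-\frac{n\eta^2}{3N\gamma}\Big)\qquad\text{and}\qquad
(d+1)\exp\Big(-\frac{n\eta^2}{8\gamma(d+N\eta/6)}\Big).
\]
This gives the stated probability.

Consider the ball of parameters $\theta_*+v$ with $\|v\|\le\eta/\sqrt\gamma$. There $\|v\|_Z\le\eta$, so every stage probability is within a factor $e^{\pm\eta}$ of its value at $\theta_*$. By the variance identity \eqref{eq:variance}, so is every stage covariance. On $\mathcal E$, the Hessian of the average negative log-likelihood $\mathcal L$ therefore has all eigenvalues in $[e^{-\eta}(1-\eta),e^\eta(1+\eta)]$ throughout the ball. On the boundary,
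\[
v\T\nabla\mathcal L(\theta_*+v)\ge0.8\|v\|^2-\|\bar s\|\|v\|>0 .
\]
So the convex function $\mathcal L$ has a unique minimizer, and it lies inside the ball.

It follows that $\hat\theta-\theta_*=\tilde H^{-1}\bar s$, where $\tilde H$ is an average of these Hessians and $\|\tilde H^{-1}-\Id\|\le3\eta$. Hence $\|\hat\theta-\theta_*\|_Z\le\|\bar s\|_Z+3\eta\sqrt\gamma\,\|\bar s\|$ on $\mathcal E$. Now use $\E\|\bar s\|_Z^2=\gamma/n$, $\E\|\bar s\|^2=d/n$, and Minkowski's inequality.
\end{proof}

\subsection{Matching Upper and Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Write $C=C(\theta_*)$ and $\eta=\eps/\sqrt d$. Since $I_S\preceq Z/4$, we have $C\ge4d$, and so $T\ge1/\eps$.

(a) The first stage draws $\lceil\eps T\rceil$ queries from $\pi_0$. By \eqref{eq:width}, it has $\gamma\le N^2C$. On the event of Lemma~\ref{lem:mle}, its estimate is within $\eta$ of $\theta_*$ in $\|\cdot\|_Z$. On that event, Theorem~\ref{thm:design} and two uses of Lemma~\ref{lem:stable} show that the second design has $\gamma\le e^{2\eta}C/(1-\eps)$. The second stage has at least $(1-2\eps)T$ queries. Applying Lemma~\ref{lem:mle} conditionally on the first stage gives
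\[
\mathcal R_T(\theta_*)\le\frac{(1+3\eps)^2e^{2\eps}}{(1-\eps)(1-2\eps)}\cdot\frac CT+8N\exp\Big(-\frac{\eps^3T}{16N^4C}\Big).
\]
The last term is at most $\eps C/T$ when $T/C\ge c_0(N/\eps)^5$ and $c_0$ is large enough.

(b) Project the learner's output onto the ball $\{\theta:\|\theta-\theta_*\|_Z\le\eps\}$, in the norm $\|\cdot\|_Z$. For $\theta$ in the ball, this does not increase the error, and it makes the error less than $1$. So it suffices to bound the untruncated error of the projected estimate.

In coordinates where $Z=\Id$, draw the coordinates of $\theta-\theta_*$ independently from the squared-cosine density on $[-\eta,\eta]$. This prior is supported in the ball. Its information matrix is $\mathcal J\preceq10\eta^{-2}Z$. The van Trees inequality \cite{gill} states that
\[
\E(\hat\theta-\theta)(\hat\theta-\theta)\T\succeq(\E\,\mathcal I(\theta)+\mathcal J)^{-1},
\]
where $\mathcal I(\theta)$ is the Fisher information of the whole transcript. Its regularity conditions hold because there are finitely many transcripts, their probabilities are smooth in $\theta$, and the prior vanishes on the boundary of its support.

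The scores of successive answers are martingale differences, so $\mathcal I(\theta)=\sum_{t\le T}\E_\theta I_{S_t}(\theta)$. By Lemma~\ref{lem:stable}, $\E\,\mathcal I(\theta)\preceq e^\eps TI_{\bar\pi}(\theta_*)$, where $\bar\pi$ is the average distribution of the queries. If $\pi_*$ attains $C$, then $Z\preceq C\,I_{\pi_*}(\theta_*)$. So for a mixture $\pi'$ of $\bar\pi$ and $\pi_*$,
\[
\E\,\mathcal I(\theta)+\mathcal J\preceq(e^\eps T+10dC/\eps^2)\,I_{\pi'}(\theta_*).
\]
The risk averaged over the prior is therefore at least $C/(e^\eps T+10dC/\eps^2)\ge(1-O(\eps))\,C/T$.
\end{proof}

\section{Additional Algorithmic Details}
\label{app:numerics}

\textbf{Evaluating the coefficients.} Let $t$ and $s$ be independent exponentials of rate $a$. By \eqref{eq:omega}, $a^2\omega_R(a)=\E[\Psi_R(t,s)\mathbf 1\{t\le\tau\}]$. By \eqref{eq:topm}, $w_{ij}(S)/\beta_{ij}=\E\,q_{S-i-j}(t,s)$ with $a=\lambda_i+\lambda_j$. Both integrands can be evaluated in polynomial time. Indeed, $q_R(t,s)$ is the sum of the coefficients of $X^0,\dots,X^{m-1}$ in
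\[
\prod_{l\in R}\big(e^{-\lambda_l(t+s)}+(1-e^{-\lambda_lt})X\big).
\]
Fix $\zeta\in(0,1)$. Restrict $at$ and $as$ to $[\zeta,1/\zeta]$, which discards probability at most $4\zeta$. Cover this range by a geometric grid of ratio $e^{\zeta/N}$, with an extra grid line at $t=\tau$. Each $\log\xi_l$ has density at most $1$, so $\Psi_R$ and $q_R$ vary by at most $2\zeta$ on a cell. Summing over the cells gives both expectations within $6\zeta$, in time polynomial in $N/\zeta$. So $w_{ij}$ and $w^\tau_{ij}$ are computed within $6\zeta\beta_{ij}$, for all weights.

\textbf{Effect on \algo.} Take $\zeta=\eps/(6N^5)$. Then every objective value and every item contribution is computed within $\eps U/N^3$. Each accepted replacement still gains at least $\eps U/(2N)$, so local search ends in polynomial time. The guarantee for the final set relies on $O(N)$ comparisons: one for each slot, block, and deleted item, and a constant number for each window and for the final choices. Their errors add up to $O(\eps U)$.

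\textbf{The masses in Lemma~\ref{lem:fill}.} These need relative accuracy. If $k$ is fast, then $W_{kk}$ and all $W_{kj}$ involve only values $\omega_R(a)$ with $a\tau\ge1$. On the rectangle $at\in[1/2,1]$, $as\in[0,1/(2N)]$, the bound $\psi_l\ge t/(t+s)$ gives $\Psi_R\ge(1+1/N)^{-N}\ge1/e$. Hence $a^2\omega_R(a)\ge1/(50N)$. The additive accuracy above therefore gives $W_{kk}/\deg_k$ within a factor $\sqrt2$. Taking the minimum of this estimate and $1$, and dividing by $\sqrt2$, gives a valid $\mu_k$.

\end{document}
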